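# FOCUSING AND CRITICAL CONTRAST IN MAXIMUM ENTROPY RECONSTRUCTIONS OF A LAYERED BALL IN SO(3)

Claude

*Autonomous unpublished manuscript*

We reconstruct a positive density on the rotation group, constant on finitely many concentric shells and having at least one jump, from its exact moments of degree at most $N$. The method is maximum entropy on the mean (MEM), with any prior on the half-line allowed by Gamboa and Gassiat. We show that the reconstructed value at the center never converges. We compute its oscillation from two extremal problems for band-limited functions. For some priors the oscillation can saturate, and a spurious Dirac mass of order $N^{-3}$ then appears. For Burg's entropy and a homogeneous ball in a homogeneous background, this mass is present for infinitely many $N$ if the ratio of the larger density to the smaller exceeds $e^{\pi}$, and for finitely many $N$ if the ratio is below $e^{\pi}$.

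*AMS 2020 subject classifications.* 44A60, 62B10, 42C05, 42C10.
*Key words and phrases.* Moment problems, maximum entropy, singular solutions, Pinsky phenomenon.

## 1. Introduction.

**1.1. *The reconstruction problem.*** This paper concerns the moment problem

$$\int_U\phi\,d\nu=\int_U\phi f\,dP\qquad\text{for all }\phi\in\Pi_N.\tag{1.1}$$

Here $U=SO(3)$, $P$ is the Haar probability, and $\Pi_N$ is the space of polynomials of degree at most $N$ in the matrix entries. The density $f$ is the object to be recovered, and $\nu$ ranges over positive measures.

MEM attaches a convex criterion $J_F$ to a prior law $F$ on $\mathbb R_+$ and selects the solution of (1.1) that minimizes it. Gamboa and Gassiat (1997) connected this solution with Bayesian estimation and proved that it may have a singular part. They illustrate this with an example of Livesey and Skilling (1985). For Burg's entropy and four moments on the three-dimensional torus, a Dirac mass appears when the data cross a critical value.

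That example uses very few moments. One may hope that the singular term can be dropped when an ordinary object is observed at high resolution. We test this hope on a *layered ball*: a positive, nonconstant density that is constant on finitely many shells centered at the identity $I$. There are three questions.

1. Is the value at the center recovered, given that $f$ is constant nearby?
2. For which $N$ is there a singular part?
3. How do the answers depend on the prior?

**1.2. *The focusing law and the critical contrast.*** We attach a cost $E_j$ to the $j$th jump of $f$, and a cost $S(h)$ to forcing the dual variable of MEM to take the value $h$ at the center. Both are values of one-dimensional convex problems that involve neither $N$ nor the radii. For layered balls, exact data and every prior satisfying Assumption (H1) below, we prove the following.

1. The signed square root of $S$, evaluated at the central value, is asymptotically a sum of waves of amplitudes $2\sqrt{E_j}$, truncated at a level $s^*\le\infty$. In particular, no prior recovers the central value (Theorem 2.3 and Corollary 2.4).
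2. If $2\sum_j\sqrt{E_j}<s^*$, the singular part vanishes for large $N$. If $2\sum_j\sqrt{E_j}>s^*$ and the radii are nonresonant, a Dirac mass of order $N^{-3}$ occurs infinitely often. Both cases occur for every prior that can produce a singular part in this problem (Proposition 2.5).
3. For Burg's entropy, the criterion compares the total variation of $\log f$ along a radius with $\pi$. For a single ball of any radius, the critical contrast is therefore $e^\pi\approx23.14$. We also compute the leading term of the mass (Theorem 2.6).

We do not decide the case of equality, and we do not treat the torus.

For a fixed number of moments, singular solutions are studied by Lang and McClellan (1982), Borwein and Lewis (1993) and Ringh, Karlsson and Lindquist (2016). Zhu and Zorzi (2023) avoid them by changing the entropy. For a growing number of moments, Borwein and Lewis (1991) and Barron and Sheu (1991) obtain convergence in integral senses, and uniform control under smoothness assumptions. None of these results settles the questions above for a discontinuous object.

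The closest linear result is the Pinsky phenomenon. In dimension three, the spherical Fourier sums of the indicator of a ball oscillate at its center [Pinsky, Stanton and Trapa (1993), Pinsky (1994), Pinsky and Taylor (1997)]. Theorem 2.3 is a nonlinear counterpart, valid for jumps of any size. We know of no earlier one.

Burg's entropy is tied to orthogonal polynomials on the circle. For these, sums of waves with logarithmic phases are known from Fisher–Hartwig asymptotics [Deift, Its and Krasovsky (2011)], and we use that work to evaluate one constant. For a general prior we argue variationally. We trade the last moment equation for a prescribed central value and show that the cost concentrates at the center and the jumps. We then test the error against Szegő's approximate orthogonal polynomial. The resulting amplitudes are identified by summing the gains in cost from each degree to the next.

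Section 2 contains the assumptions and statements, and Section 3 the proofs.

## 2. Asymptotics of the reconstruction at the center.

**2.1. *Notation and assumptions.*** A conjugation-invariant function on $U$ is an even $2\pi$-periodic function of the rotation angle $\omega$. On such functions,

$$dP=(1-\cos\omega)\,\frac{d\omega}{2\pi},\qquad-\pi\le\omega\le\pi,$$

and $I$ corresponds to $\omega=0$. The invariant elements of $\Pi_N$ form the real span $\mathscr T_N$ of $1,\cos\omega,\dots,\cos N\omega$. For invariant $\nu$ and $f$, it suffices to check (1.1) on $\mathscr T_N$. Integrals in $d\omega$ without limits are over $[-\pi,\pi]$.

A layered ball is given by $m\ge1$, radii $0=a_0<a_1<\dots<a_m<a_{m+1}=\pi$ and positive levels with $f_{j-1}\ne f_j$:

$$f(\omega)=f_j\qquad\text{for }a_j<|\omega|<a_{j+1}.$$

The prior satisfies the conditions of Gamboa and Gassiat (1997), which are assumed throughout.

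**ASSUMPTION (H1).** The convex hull of the support of $F$ is $\mathbb R_+$. The function $\psi(t)=\log\int e^{ty}\,dF(y)$ is finite exactly on $(-\infty,\alpha)$, where $0<\alpha\le\infty$.

Then $\psi''>0$, and $\psi'$ maps $(-\infty,\alpha)$ onto $(0,\infty)$. If $\alpha<\infty$, both $\psi$ and $\psi'$ tend to $+\infty$ at $\alpha$, and we give them that value on $[\alpha,\infty)$. Let $\gamma$ be the Legendre transform of $\psi$. For a positive measure with Lebesgue decomposition $gP+\sigma$, the criterion is

$$J_F(gP+\sigma)=\int\gamma(g)\,dP+\alpha\,\sigma(U).$$

The general theory specializes as follows.

**PROPOSITION 2.1.** *Let $N\ge1$ and let $f$ be a positive invariant density. Among the solutions of (1.1), $J_F$ has a unique minimizer*

$$\hat\nu_N=\psi'(u_N)P+\lambda_N\delta_I,\tag{2.1}$$

*where $u_N\in\mathscr T_N$, $u_N\le\alpha$, $\lambda_N\ge0$, and $\lambda_N=0$ unless $u_N(0)=\alpha$. Any solution of (1.1) of this form equals $\hat\nu_N$.*

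We write $\hat f_N(I)=\psi'(u_N(0))\in(0,\infty]$. For a layered ball, put

$$\tau_j=(\psi')^{-1}(f_j),\qquad w_j=\psi''(\tau_j),\qquad\beta_j=\frac1{2\pi}\log\frac{w_{j-1}}{w_j}.$$

Let $\tau$ and $w$ be the step functions equal to $\tau_j$ and $w_j$ on the $j$th shell. Some conclusions need a nonresonance condition.

**ASSUMPTION (H2).** Either $a_1,\dots,a_m,\pi$ are linearly independent over $\mathbb Q$, or $m=1$ and $\beta_1\ne0$.

**2.2. *Two extremal problems.*** Let $\mathscr B$ be the space of bounded real functions on $\mathbb R$ with Fourier spectrum in $[-1,1]$. Set

$$B_j(t)=\psi(t)-\psi(\tau_j)-f_j(t-\tau_j)\in[0,\infty].$$

The costs of a jump and of a central value are

$$E_j=\inf_{V\in\mathscr B}\Big\{\int_{-\infty}^0B_{j-1}(V)\,dx+\int_0^\infty B_j(V)\,dx\Big\},\tag{2.2}$$

$$S(h)=\inf\Big\{\int_{\mathbb R}B_0(V)\,dx:\ V\in\mathscr B,\ V(0)=h\Big\}.\tag{2.3}$$

Define $s(h)=\operatorname{sgn}(h-\tau_0)\sqrt{S(h)}$ and $s^*=\sup_{h<\alpha}s(h)$.

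**LEMMA 2.2.** (i) *We have $0<E_j<\infty$. The infima (2.2) and (2.3), when finite, are attained at unique functions $V_j$ and $V_{0,h}$.*

(ii) *The function $s$ is a continuous increasing bijection from $(-\infty,\alpha)$ onto $(-\infty,s^*)$. If $\alpha<\infty$, then $s^*=s(\alpha)$.*

(iii) *The level $s^*$ is finite if and only if*

$$\alpha<\infty\quad\text{and}\quad\int_0^1\psi(\alpha-x^2)\,dx<\infty.\tag{2.4}$$

**2.3. *The focusing theorem.*** The main result places no restriction on the radii or on the size of the jumps.

**THEOREM 2.3.** *Assume (H1), and let $f$ be a layered ball. There are real numbers $\theta_1,\dots,\theta_m$ such that, with*

$$A_N=2\sum_{j=1}^m\sqrt{E_j}\,\cos(Na_j+\beta_j\log N+\theta_j),\tag{2.5}$$

*we have*

$$s(u_N(0))=\min(A_N,s^*)+o(1)\qquad\text{as }N\to\infty.\tag{2.6}$$

*For every $\varepsilon>0$ there is $C$ such that, for all large $N$,*

$$\begin{aligned}A_N\le s^*-\varepsilon\ &\Longrightarrow\ \lambda_N=0,\\ A_N\ge s^*+\varepsilon\ &\Longrightarrow\ C^{-1}\le N^3\lambda_N\le C.\end{aligned}\tag{2.7}$$

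Write $\Lambda=2\sum_j\sqrt{E_j}$ for the total amplitude.

**COROLLARY 2.4.** *Under the assumptions of Theorem 2.3:*

(i) $\liminf\hat f_N(I)<f_0<\limsup\hat f_N(I)$.

(ii) *If $\Lambda<s^*$, then $\lambda_N=0$ for all large $N$.*

(iii) *Under (H2), the limit points of $u_N(0)$ are exactly the $h$ with $S(h)\le\Lambda^2$. If in addition $\Lambda>s^*$, then $\limsup N^3\lambda_N>0$.*

For one nonresonant ball, the attainable central values are thus those whose cost is at most four times the cost of the jump. The next statement shows that both regimes occur whenever a singular part is possible.

**PROPOSITION 2.5.** *If (2.4) fails, then $\lambda_N=0$ for every $N$ and every layered ball. If (2.4) holds, take $m=1$ and fix $f_0$. Then $\Lambda<s^*$ for $f_1$ close enough to $f_0$, and $\Lambda>s^*$ for $f_1$ large enough.*

**REMARKS.** (i) Condition (2.4) holds for exponential and geometric priors. It fails for the Poisson prior, which gives Shannon's entropy. Under (2.4) and (H2), a sufficiently deep hole is reconstructed infinitely often with a point source at its center.

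(ii) The Gaussian prior lies outside (H1), but the costs still make sense. They are $S(h)=\frac\pi2(h-f_0)^2$ and $E_1=(f_0-f_1)^2/(2\pi)$. The balance $S(h)=4E_1$ then gives the amplitude $\frac2\pi|f_0-f_1|$ of the linear Pinsky phenomenon.

**2.4. *Burg's entropy.*** Let $F$ be the exponential law of mean 1, so that $\psi(t)=-\log(1-t)$ and $\alpha=1$. Here $\beta_j=\pi^{-1}\log(f_{j-1}/f_j)$, and the costs are explicit.

**THEOREM 2.6.** *For Burg's entropy and a layered ball,*

$$E_j=\frac{\log^2(f_{j-1}/f_j)}{2\pi},\qquad s(h)=\sqrt{2\pi}\,\Big(1-\sqrt{f_0(1-h)}\Big).\tag{2.8}$$

*With $X_N=\sum_j|\beta_j|\cos(Na_j+\beta_j\log N+\theta_j)$, we have*

$$\frac{f_0}{\hat f_N(I)}=\big((1-X_N)^+\big)^2+o(1),\qquad N^3\lambda_N=6f_0\,\frac{(X_N-1)^+}{3+(X_N-1)^+}+o(1).\tag{2.9}$$

*If $\sum_j|\log(f_{j-1}/f_j)|<\pi$, then $\lambda_N=0$ for all large $N$. If this sum exceeds $\pi$ and (H2) holds, then $\lambda_N>0$ for infinitely many $N$.*

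For $m=1$, (H2) is automatic in this case. The critical value of $\max(f_0/f_1,f_1/f_0)$ is therefore $e^\pi$ at every radius. With enough nonresonant shells, a density taking only the values $1$ and $1+\varepsilon$ already produces a Dirac mass infinitely often.

The mass in (2.9) comes from an exact formula. Regard $\mu=fP$ as a measure in $z=e^{i\omega}$, with monic orthogonal polynomials $\Phi_n$. Put

$$r_n=-\Phi_n(0),\qquad H_n=\int|\Phi_n|^2\,d\mu,\qquad\xi_n=\frac{\Phi_n(1)^2}{H_n},\qquad K_N=\sum_{n<N}\xi_n.$$

For $n\ge1$, the $r_n\in(-1,1)$ are the partial autocorrelations of $\mu$.

**PROPOSITION 2.7.** *For Burg's entropy, every positive invariant density and every $N\ge1$,*

$$\lambda_N=\frac{r_N^+}{r_N^+K_N+(1-r_N)\,\xi_{N-1}}.\tag{2.10}$$

*In particular, there is a singular part if and only if $r_N>0$.*

## 3. Proofs.

Constants $c,C>0$ may depend on $F$ and $f$, but not on $N$. Fix an even nonnegative Schwartz function $\varphi\in\mathscr B$ of integral 1, and write $\varphi_M(x)=M\varphi(Mx)$. Put $\kappa(x)=(\sin(x/2)/(x/2))^2$. Then $\kappa\in\mathscr B$, and its $2\pi$-translates sum to 1. We use three elementary facts.

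**(a)** If a Lipschitz function $V\le\alpha$ of one variable equals $\alpha$ at $x_0$, then $\psi'(V)$ is not integrable near $x_0$. Indeed, $\psi'(V(x))\ge\psi'(\alpha-C|x-x_0|)$ and $\psi(\alpha-)=\infty$.

**(b)** By convexity, $B_j(t)\ge c\min(|t-\tau_j|,|t-\tau_j|^2)$.

**(c)** Elements of $\mathscr B$ extend to entire functions and satisfy Bernstein's inequality $\|V'\|_\infty\le\|V\|_\infty$ [Boas (1954)]. Hence a bounded sequence in $\mathscr B$ has a subsequence converging locally uniformly, with all derivatives, to an element of $\mathscr B$. Also $|V|\ge\|V\|_\infty/4$ on some interval of length 1. With (b), this gives $\|V\|_\infty\le C(1+\text{cost of }V)$ in both (2.2) and (2.3).

**3.1. *Proofs of Proposition 2.1 and Lemma 2.2.*** Apply Theorem 2.1 of Gamboa and Gassiat (1997) to a basis of $\Pi_N$ containing the constant 1. For data coming from a positive density, it provides a solution of (1.1) of the form $\psi'(u)P+\sigma$, where $u\in\Pi_N$, $u\le\alpha$, and $\sigma\ge0$ is carried by $\{u=\alpha\}$.

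Take any solution of this form. Then $\psi(u)$ is integrable, by convexity. For every solution $\nu=gP+\sigma'$, Young's inequality gives

$$J_F(\nu)\ge\int uf\,dP-\int\psi(u)\,dP.$$

Equality holds exactly when $g=\psi'(u)$ and $\sigma'$ is carried by $\{u=\alpha\}$. Thus $u$ is unique, and therefore invariant. By (a), $u<\alpha$ outside $I$. The total mass then determines $\lambda_N$, which proves Proposition 2.1.

The functions $\tau_{j-1}+(\tau_j-\tau_{j-1})\int_{-\infty}^x\varphi$ and $\tau_0+(h-\tau_0)\kappa$ show that $E_j<\infty$ and that $S(h)<\infty$ for $h<\alpha$. Fact (c) and Fatou's lemma give the existence of minimizers and the lower semicontinuity of $S$. Strict convexity gives uniqueness, so $V_{0,h}$ is even. A continuous function cannot have zero cost in (2.2), so $E_j>0$.

Likewise, $S$ vanishes only at $\tau_0$. Being convex, it is strictly monotone on each side of $\tau_0$ where it is finite, and it grows at least linearly. Being also lower semicontinuous, it is left continuous at $\alpha$ when $\alpha<\infty$. This proves (i) and (ii), and shows that $s^*=\infty$ when $\alpha=\infty$.

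If $V(0)=\alpha$ and $V$ has finite cost, then $0\le\alpha-V(x)\le Cx^2$, which forces (2.4). Conversely, under (2.4), $\tau_0+(\alpha-\tau_0)\kappa$ has finite cost. □

**3.2. *Proof of Theorem 2.3.*** We drop the last moment equation. Call a pair $(p,\lambda)$ *$N$-admissible* if

- $p\in\mathscr T_N$, $p\le\alpha$, $\lambda\ge0$, and $\lambda=0$ unless $p(0)=\alpha$;
- the measure $\nu=\psi'(p)P+\lambda\delta_0$ is finite and agrees with $fP$ on $\mathscr T_{N-1}$.

By (a), $p<\alpha$ outside $0$. The *defect* of the pair is

$$T_N(p,\lambda)=\frac{2\sqrt{2\pi}\,N}{D_0}\int\cos N\omega\;d(\nu-fP),\qquad D_0=\exp\Big(\frac1{4\pi}\int\log w\,d\omega\Big).$$

The pair $(u_N,\lambda_N)$ is admissible and has defect zero.

The elements $q\in\mathscr T_N$ vanishing at $0$ are the products $(1-\cos\omega)g$ with $g\in\mathscr T_{N-1}$, and then $g(0)=q''(0)$. The moment conditions for admissibility are therefore equivalent to

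$$\int q\,(\psi'(p)-f)\,d\omega=-2\pi\lambda\,q''(0)\qquad(q\in\mathscr T_N,\ q(0)=0).\tag{3.1}$$

Let $B(\omega,\cdot)=B_j$ on the $j$th shell, extended periodically, and put $\mathscr E(p)=\int B(\omega,p(\omega))\,d\omega$. As in (c),

$$\|p\|_\infty\le C(1+N\mathscr E(p)),\qquad p\in\mathscr T_N.\tag{3.2}$$

**LEMMA 3.1.** (i) *For $h<\alpha$, $\mathscr E$ has a unique minimizer $p_{N,h}$ on $\{p\in\mathscr T_N:p(0)=h\}$, and $(p_{N,h},0)$ is $N$-admissible.*

(ii) *For every $N$-admissible $(p,\lambda)$, the difference $T_N(p,\lambda)-T_N(p_{N,h},0)$ has the sign of $p(0)-h$.*

(iii) *For $L\ge1$ and $N\ge2L$, the measure $\nu$ of an $N$-admissible pair satisfies*

$$\nu\{|\omega|\le L/N\}\le C_LN^{-3},\qquad\nu\{|\omega-a_j|\le L/N\}\le C_LN^{-1}.$$

PROOF. (i) The functional is lower semicontinuous, coercive and strictly convex. So it has a unique minimizer $p$, and $p\le\alpha$. By monotone convergence, its derivative along the segment from $p$ toward the constant $h$ is $\int(h-p)(\psi'(p)-f)\,d\omega$. If $p$ touched $\alpha$, this would be $-\infty$ by (a). Hence $p<\alpha$, and the Euler equation is (3.1) with $\lambda=0$.

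(ii) Put $q=p-p_{N,h}$. If $q=0$, then $\lambda=0$ and there is nothing to prove. Otherwise, let $\chi$ be the difference of the two measures. It annihilates $\mathscr T_{N-1}$, its density has the sign of $q$, and it has an atom only if $q(0)>0$.

View $q$ as a polynomial in $y=\cos\omega$. If it changed sign fewer than $N$ times in $(-1,1)$, some nonzero $g\in\mathscr T_{N-1}$ would satisfy $gq\ge0$, and then $\int g\,d\chi>0$. So $q$ has $N$ simple zeros in $(-1,1)$. Its value at $y=1$ thus has the sign of its coefficient $q_N$ on $\cos N\omega$. Finally,

$$0<\int q\,d\chi=q_N\int\cos N\omega\,d\chi.$$

(iii) Let $n=\lfloor N/(2L)\rfloor$ and $g(\omega)=(\sin(n\omega/2)/(n\sin(\omega/2)))^4$. This nonnegative polynomial has degree less than $N$, and $g\ge c$ for $|\omega|\le L/N$. Test $\nu$ against $g(\omega)$ and against $g(\omega-a_j)+g(\omega+a_j)$. Their integrals under $fP$ are $O(n^{-3})$ and $O(n^{-1})$. □

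The main work is the following expansion, proved in Section 3.4.

**PROPOSITION 3.2.** *The phases in (2.5) can be chosen so that the following holds. Let $N\to\infty$ along any sequence, and let $(p_N,\lambda_N')$ be $N$-admissible pairs with*

$$p_N(0)\to h,\qquad S(h)<\infty,\qquad N^3\lambda_N'\to0.\tag{3.3}$$

*Then $T_N(p_N,\lambda_N')=s(h)-A_N+o(1)$.*

We deduce Theorem 2.3. Since $A_N$ is bounded, it suffices to argue along subsequences on which $A_N\to A$. For each fixed $h<\alpha$, Lemma 3.1(ii) shows that $u_N(0)-h$ has the sign of

$$-T_N(p_{N,h},0)=A-s(h)+o(1).$$

If $A<s^*$, it follows that $u_N(0)\to s^{-1}(A)<\alpha$, so $\lambda_N=0$ eventually. If $A\ge s^*$, then $\alpha$ and $S(\alpha)$ are finite and $u_N(0)\to\alpha$. This proves (2.6) and the first line of (2.7).

Suppose that $A>s^*$ and that $N^3\lambda_N\to0$ along a further subsequence. Proposition 3.2 then applies to $(u_N,\lambda_N)$ with $h=\alpha$. It gives $0=s^*-A$, a contradiction. The upper bound on $\lambda_N$ is Lemma 3.1(iii). □

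**3.3. *Localization of the cost.*** Lemma 3.1 and the two lemmas below also hold for a constant density, that is, for $m=0$. Put $a_{-j}=-a_j$. Let $d(\omega)$ be the distance on the circle from $\omega$ to $\{a_j:|j|\le m\}$, and let $\Omega_{N,L}=\{d\ge L/N\}$.

**LEMMA 3.3.** *If $S(h)<\infty$, then for large $N$ there is $q\in\mathscr T_N$ with $q(0)=h$ and*

$$N\mathscr E(q)\le S(h)+2\sum_jE_j+o(1).$$

*The error is uniform on sets where $S$ is bounded.*

PROOF. We glue the minimizers by a variant of Lewitan's periodization. Let $M=\lfloor\sqrt N\rfloor$ and $N'=N-2M$. On $\mathbb R$, set

$$W_0(\omega)=V_{0,h}(N'\omega),\qquad W_{\pm j}(\omega)=V_j\big(N'(\pm\omega-a_j)\big)\quad(j\ge1).$$

These functions are uniformly bounded by (c). Split $[-\pi,\pi]$ into intervals $I_j=-I_{-j}$, $|j|\le m$, with $a_j$ interior to $I_j$. With $c_M(\omega)=\cos^{2M}(\omega/2)$, define

$$\chi_j=(1-c_M)\,(\mathbf 1_{I_j}*\varphi_M)+\mathbf 1_{\{j=0\}}\,c_M\,\kappa.$$

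These weights are nonnegative and integrable, with spectrum in $[-2M,2M]$. Their $2\pi$-translates, taken over all $j$, sum to 1. They vanish on $2\pi\mathbb Z$, except that $\chi_0(0)=1$. Hence

$$q(\omega)=\sum_{n\in\mathbb Z}\sum_{|j|\le m}(\chi_jW_j)(\omega+2\pi n)$$

belongs to $\mathscr T_N$, and $q(0)=h$. By Jensen's inequality,

$$\mathscr E(q)\le\sum_{|j|\le m}\int_{\mathbb R}\chi_j(\omega)\,B(\omega,W_j(\omega))\,d\omega.$$

Compare $B(\omega,W_j)$ with the rescaled integrand of (2.2) or (2.3). They agree on a fixed neighborhood of $\overline{I_j}$. For $j=0$ they also agree within a fixed distance of $2\pi\mathbb Z$. On the remaining set, $\chi_j$ has integral $O(M^{-4})$. There the first exceeds the second by at most a constant, because the functions $B_i$ differ by affine functions. Since $\chi_j\le1$, we get

$$\mathscr E(q)\le\frac{S(h)+2\sum_jE_j}{N'}+O(N^{-2}).\qquad\square$$

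**LEMMA 3.4.** *Let $(p_N,\lambda'_N)$ be admissible pairs satisfying (3.3), and put $v_N=p_N-\tau$.*

(i) *The $p_N$ are uniformly bounded, and $N\mathscr E(p_N)\to S(h)+2\sum_jE_j$.*

(ii) *Locally uniformly, $p_N(x/N)\to V_{0,h}(x)$ and $p_N(a_j+x/N)\to V_j(x)$ for $j\ge1$.*

(iii) $\displaystyle\lim_{L\to\infty}\limsup_N\Big(\sup_{\Omega_{N,L}}|v_N|+N\int_{\Omega_{N,L}}v_N^2\,d\omega\Big)=0$.

(iv) *We have $V_j<\alpha$ on $\mathbb R$, and $V_{0,h}<\alpha$ on $\mathbb R\setminus\{0\}$.*

PROOF. Take $q$ from Lemma 3.3 with $q(0)=p_N(0)$, and note that $S(p_N(0))\to S(h)$. Convexity, (3.1) and Bernstein's inequality give

$$\mathscr E(p_N)\le\mathscr E(q)+\int(p_N-q)(\psi'(p_N)-f)\,d\omega\le\mathscr E(q)+2\pi\lambda_N'N^2\|p_N-q\|_\infty.$$

By (3.2), $N$ times the last term is $o(1)(1+N\mathscr E(p_N))$. Therefore

$$\limsup N\mathscr E(p_N)\le S(h)+2\sum_jE_j,\tag{3.4}$$

and the $p_N$ are bounded.

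By (c), the rescaled functions in (ii) have subsequential limits in $\mathscr B$, and the limit at the center takes the value $h$ at $0$. Apply Fatou's lemma on the disjoint windows $|\omega-a_j|\le L/N$, $|j|\le m$, and let $L\to\infty$. The total cost of the limits, each jump counted twice, is at most the right side of (3.4). The limits must then be the unique minimizers. This proves (i) and (ii).

The same argument shows that $\limsup_NN\int_{\Omega_{N,L}}B(\omega,p_N)\,d\omega\to0$ as $L\to\infty$. Now $v_N$ is bounded, and it is $CN$-Lipschitz on each shell. So (b) gives (iii).

Finally, Lemma 3.1(iii) and Fatou's lemma show that $\psi'(V_j)$ and $x^2\psi'(V_{0,h})$ are locally integrable. Fact (a) gives (iv). □

**3.4. *Proof of Proposition 3.2.***

STEP 1 (A test polynomial). The Szegő function of $w$ is

$$D(z)=D_0\prod_{j=1}^m(1-ze^{-ia_j})^{-i\beta_j}(1-ze^{ia_j})^{i\beta_j}.$$

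Both $D$ and $1/D$ are bounded and analytic in the unit disc, with real Taylor coefficients. On the circle $z=e^{i\omega}$, away from the jumps, $|D|^2=w$ and $|(1/D)'|\le C/d(\omega)$. Also $D(1)=\sqrt{w_0}$. Near $e^{ia_j}$,

$$D(z)=e^{i\vartheta_j}(w_{j-1}w_j)^{1/4}(1-ze^{-ia_j})^{-i\beta_j}(1+o(1))\tag{3.5}$$

for some real $\vartheta_j$. The function $\rho_N=\operatorname{Re}(z^{N+1}D)$ is orthogonal to $\mathscr T_N$ in $L^2(d\omega)$.

Let $g_N=(1/D)*\varphi_N$, the convolution being in $\omega$. It is a real polynomial in $z$ of degree at most $N$, with constant term $1/D_0$. We have

$$\big|1/D(e^{i(\omega+t)})-1/D(e^{i\omega})\big|\le C\min(1,|t|/d(\omega)),$$

so that $|g_N-1/D|\le C/(1+Nd)$.

Fix an even Schwartz function $k\in\mathscr B$ with $k(0)=1$ and $k''(0)=-1$. Let $k_N(\omega)=\sum_nk(N(\omega+2\pi n))$, which lies in $\mathscr T_N$. For large $N$, define

$$Q_N=\operatorname{Re}(z^{N+1}\overline{g_N})-g_N(1)\,\frac{k_N}{k_N(0)},\qquad\Delta_N=wQ_N-\rho_N.$$

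Then $Q_N\in\mathscr T_{N+1}$, it vanishes at $\omega=0$, and its coefficient on $\cos(N+1)\omega$ is $1/D_0$. Since $w/\overline D=D$,

$$|Q_N|\le C,\qquad|\Delta_N|\le\frac C{1+Nd}.\tag{3.6}$$

At the center, locally uniformly in $x$,

$$Q_N(x/N)\to w_0^{-1/2}(\cos x-k(x)),\qquad\Delta_N(x/N)\to-w_0^{1/2}k(x).\tag{3.7}$$

The first convergence holds with all derivatives, by Bernstein's inequality.

At the $j$th jump, put

$$\zeta_{j,N}=e^{i((N+1)a_j+\beta_j\log N+\vartheta_j)},\qquad D_j(x)=(w_{j-1}w_j)^{1/4}(-ix)^{-i\beta_j},$$

$$Q^{(j)}=e^{ix}\big(\varphi*(1/\overline{D_j})\big),\qquad\Delta^{(j)}=|D_j|^2Q^{(j)}-e^{ix}D_j.$$

As above, $Q^{(j)}$ is bounded and $|\Delta^{(j)}(x)|\le C/(1+|x|)$. By (3.5) and dominated convergence, for each $x\ne0$,

$$\begin{aligned}Q_N(a_j+x/N)&=\operatorname{Re}\big(\zeta_{j,N}Q^{(j)}(x)\big)+o(1),\\ \Delta_N(a_j+x/N)&=\operatorname{Re}\big(\zeta_{j,N}\Delta^{(j)}(x)\big)+o(1).\end{aligned}\tag{3.8}$$

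STEP 2 (Superposition). We show that, under (3.3),

$$T_N(p_N,\lambda_N')=\tilde s(h)-2\sum_j\operatorname{Re}(b_j\zeta_{j,N})+o(1).\tag{3.9}$$

Here $\tilde s(h)\in\mathbb R$ depends only on $(F,f_0,h)$, and $\tilde s(\tau_0)=0$. Each $b_j\in\mathbb C$ depends only on $(F,f_{j-1},f_j)$.

Put $\eta_N=\psi'(p_N)-f$ and $t_N=\int Q_N\eta_N\,d\omega$. The polynomial $Q_N/(1-\cos\omega)\in\mathscr T_N$ has coefficient $-2/D_0$ on $\cos N\omega$. Admissibility therefore gives

$$T_N(p_N,\lambda_N')=-\frac{Nt_N}{\sqrt{2\pi}}-\sqrt{2\pi}\,N\lambda_N'Q_N''(0).\tag{3.10}$$

The last term is $O(N^3\lambda_N')=o(1)$. Let $R_N=\eta_N-wv_N$ be the nonlinear remainder. Since $\int\rho_Np_N\,d\omega=0$,

$$t_N=\int(Q_NR_N+\Delta_Nv_N)\,d\omega-\int\rho_N\tau\,d\omega.\tag{3.11}$$

For the second integral, write $\tau=\tau_m+\sum_j(\tau_{j-1}-\tau_j)\mathbf 1_{\{|\omega|<a_j\}}$. The constant contributes nothing. Cauchy's theorem and (3.5) give

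$$\begin{aligned}N\int_{-a_j}^{a_j}\rho_N\,d\omega&=2\operatorname{Im}\Big(e^{i(N+1)a_j}N\int_0^1y^ND(ye^{ia_j})\,dy\Big)\\&=2(w_{j-1}w_j)^{1/4}\operatorname{Im}\big(\zeta_{j,N}\Gamma(1-i\beta_j)\big)+o(1),\end{aligned}$$

which has the required form. We split $N$ times the first integral of (3.11) into three regions.

*Away from the center and the jumps.* By Lemma 3.4(iii), $|R_N|\le Cv_N^2$ on $\Omega_{N,L}$ for large $L$ and $N$. By (3.6), $N\int\Delta_N^2\,d\omega\le C$. Lemma 3.4(iii) and the Cauchy–Schwarz inequality then show that the contribution of $\Omega_{N,L}$ vanishes as $N\to\infty$ and then $L\to\infty$.

*Near a jump.* By Lemma 3.4(ii) and (iv), $v_N$ and $R_N$, read at $a_j+x/N$, converge uniformly for $0<|x|\le L$. Their limits $v^{(j)}$ and $R^{(j)}$ depend only on $(F,f_{j-1},f_j)$. By the preceding paragraph and Fatou's lemma, $v^{(j)}\in L^2(\mathbb R)$ and $R^{(j)}\in L^1(\mathbb R)$. By (3.8), the two windows at $\pm a_j$ contribute

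$$2\operatorname{Re}\Big(\zeta_{j,N}\int_{-L}^L\big(Q^{(j)}R^{(j)}+\Delta^{(j)}v^{(j)}\big)\,dx\Big)+o(1).$$

This integral converges absolutely as $L\to\infty$.

*Near the center.* The rescaled product $\Delta_Nv_N$ converges uniformly on $[-L,L]$, and $Q_NR_N$ converges uniformly on $\varepsilon\le|x|\le L$. When $h=\alpha$, $R_N$ need not stay bounded near $0$. However, Lemma 3.1(iii) gives $\int_{-1}^1x^2|R_N(x/N)|\,dx\le C$. Moreover $\cos x-k(x)=O(x^4)$, and $Q_N$ vanishes to second order at $0$. So (3.7) yields

$$\limsup_N\ \sup_{0<|x|\le\varepsilon}x^{-2}|Q_N(x/N)|\le C\varepsilon^2.$$

Thus $|x|\le\varepsilon$ contributes $O(\varepsilon^2)+o(1)$ to the integral of $Q_NR_N$. The central contribution converges to an integral determined by $V_{0,h}$. As at the jumps, this integral converges absolutely as $L\to\infty$. It vanishes for $h=\tau_0$, because $V_{0,\tau_0}\equiv\tau_0$. This proves (3.9).

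STEP 3 (The gain from one more degree). Fix $h<\alpha$, take $p_N=p_{N,h}$, and write $T_N=T_N(p_N,0)$. We claim that

$$\mathscr E(p_N)-\mathscr E(p_{N+1})=\frac{T_N^2+o(1)}{N^2}.\tag{3.12}$$

By Lemma 3.4, the $p_N$ eventually take values in a fixed compact subset of $(-\infty,\alpha)$, and $p_N\to\tau$ almost everywhere. Put $q=p_{N+1}-p_N$. Then $\eta_{N+1}-\eta_N=\tilde w_Nq$, where $c\le\tilde w_N\le C$ and $\tilde w_N\to w$ almost everywhere. By (3.6) and the Riemann–Lebesgue lemma,

$$\int\tilde w_NQ_N^2\,d\omega\to\pi,\qquad\int\frac{\rho_N^2}{\tilde w_N}\,d\omega\to\pi.$$

Choose $y$ so that $q-yQ_N\in\mathscr T_N$, and set $Z=\int\tilde w_Nq^2\,d\omega$. Both $q$ and $Q_N$ vanish at $0$. Using (3.1) in degrees $N$ and $N+1$, and the orthogonality of $\rho_N$, we find

$$t_N=-\int\tilde w_Nq\,Q_N\,d\omega,\qquad Z=-yt_N,\qquad\pi y=\int q\rho_N\,d\omega.$$

The Cauchy–Schwarz inequality in the first and third relations gives

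$$t_N^2\le(\pi+o(1))Z,\qquad\pi^2y^2\le(\pi+o(1))Z.$$

Together with the second relation, these imply $Z=(1+o(1))t_N^2/\pi$.

By (3.9) and (3.10), $t_N=O(1/N)$. Hence $\|q\|_\infty\le C\sqrt{NZ}\to0$. Expand $\mathscr E$ at $p_{N+1}$ in the direction $-q$. The linear term vanishes by (3.1), so

$$\mathscr E(p_N)-\mathscr E(p_{N+1})=(1+o(1))Z/2.$$

With (3.10), this is (3.12).

STEP 4 (Identification of the amplitudes). Take $m=1$ and $h<\alpha$. Since $e^{ia_1}\ne1$ and $e^{2ia_1}\ne1$, summation by parts gives $\sum_{n\ge N}\zeta_{1,n}^{\,l}\,n^{-2}=O(N^{-2})$ for $l=1,2$. Sum (3.12) over all degrees $n\ge N$, insert (3.9), and compare with Lemma 3.4(i). We obtain

$$S(h)+2E_1=\tilde s(h)^2+2|b_1|^2.$$

The choice $h=\tau_0$ gives $|b_1|^2=E_1$. Consequently $\tilde s(h)^2=S(h)$ for all $h<\alpha$. By Lemma 3.1(ii), $\tilde s$ is nondecreasing, so $\tilde s=s$ on $(-\infty,\alpha)$.

The constant $b_j$ depends only on the prior and the two adjacent levels, and the function $\tilde s$ only on the prior and $f_0$. Hence, for every $m$, we have $|b_j|^2=E_j$ and $\tilde s=s$ on $(-\infty,\alpha)$. Taking $\theta_j=a_j+\vartheta_j+\arg b_j$ turns $2\sum_j\operatorname{Re}(b_j\zeta_{j,N})$ into $A_N$.

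It remains to treat $h=\alpha$ when $S(\alpha)<\infty$. Let $h_n\uparrow\alpha$, and choose increasing $N_n$ with

$$|T_{N_n}(p_{N_n,h_n},0)+A_{N_n}-s(h_n)|\le1/n.$$

These pairs satisfy (3.3) with $h=\alpha$. So (3.9) gives $\tilde s(\alpha)=\lim s(h_n)=s(\alpha)$. □

**3.5. *Proofs of Corollary 2.4 and Proposition 2.5.*** For real $\beta$ and $x\notin2\pi\mathbb Z$, summation by parts gives

$$\sum_{n\le N}e^{i(nx+\beta\log n)}=O(\log N).\tag{3.13}$$

The bounded sequence $A_N$ therefore has Cesàro mean $0$ and mean square $2\sum_jE_j>0$. It must have limit points of both signs, and (2.6) gives (i). Assertion (ii) follows from (2.7) and $|A_N|\le\Lambda$.

Under rational independence, (3.13) and Weyl's criterion show that the phases in (2.5) are jointly equidistributed. In the remaining case of (H2), $m=1$, $a_1/\pi$ is rational and $\beta_1\neq0$. Then $\beta_1\log N$ is dense modulo $2\pi$ along the $N$ with $Na_1\in2\pi\mathbb Z$. In both cases the limit points of $A_N$ fill $[-\Lambda,\Lambda]$, and Theorem 2.3 gives (iii).

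We turn to Proposition 2.5. If $\lambda_N>0$, then $\alpha<\infty$ and $\alpha-u_N(\omega)=O(\omega^2)$. Since $\psi'(u_N)\in L^1(P)$, the integral $\int_0^1x^2\psi'(\alpha-x^2)\,dx$ is finite. By Fubini's theorem, this is equivalent to (2.4).

Now assume (2.4). The trial function of Section 3.1 shows that $E_1\to0$ as $f_1\to f_0$. Suppose that $E_1$ stayed bounded along a sequence $f_1\to\infty$. From

$$B_1(t)=\int_t^{\tau_1}(f_1-\psi'(y))\,dy$$

we see that $B_1\ge B_0$ on $(-\infty,\tau_0]$, and that $B_1\to\infty$ locally uniformly on $(-\infty,\alpha)$.

The first property, the bound $V_1\le\alpha$ and the argument of (c) make the minimizers $V_1$ uniformly bounded. By the second property, any subsequential limit equals $\alpha$ on $(0,\infty)$. It then equals $\alpha$ everywhere, by analyticity. This contradicts Fatou's lemma on $(-\infty,0)$. Hence $E_1\to\infty$. □

**3.6. *Proof of Proposition 2.7.*** We use standard facts from Simon (2005), Chapters 1 and 2. With $\Phi_n^*(z)=z^n\Phi_n(1/z)$,

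$$\Phi_n=z\Phi_{n-1}-r_n\Phi_{n-1}^*,\qquad H_n=(1-r_n^2)H_{n-1},\qquad\Phi_n(1)=(1-r_n)\Phi_{n-1}(1).\tag{3.14}$$

The reproducing kernel $\mathsf K$ of the polynomials of degree less than $N$ satisfies $\mathsf K(1,1)=K_N$ and $\mathsf K(0,1)=\Phi_{N-1}(1)/H_{N-1}$.

We also use the Bernstein–Szegő criterion. Real moments of orders $0,\dots,N$ are those of $d\omega/(2\pi q)$, for some strictly positive $q\in\mathscr T_{N-1}$, exactly when two conditions hold:

- their Toeplitz form is positive definite on polynomials of degree less than $N$;
- their monic orthogonal polynomial of degree $N$ vanishes at $0$.

If $\lambda_N>0$, then $1-u_N=(1-\cos\omega)q$ with $q\in\mathscr T_{N-1}$, and

$$\hat\nu_N=\frac{d\omega}{2\pi q}+\lambda_N\delta_I.$$

Here $q>0$, because $1/q$ is integrable. Conversely, a solution of this form is $\hat\nu_N$ by Proposition 2.1. Thus a number $\lambda>0$ equals $\lambda_N$ exactly when the moments of $\mu-\lambda\delta_I$ satisfy the criterion.

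The Toeplitz form of $\mu-\lambda\delta_I$ is $\int|g|^2d\mu-\lambda|g(1)|^2$. It is positive definite in degree less than $N$ exactly when $\lambda K_N<1$. Its monic orthogonal polynomial of degree $N$ is then given by Geronimus's formula, which follows from the reproducing property:

$$\Psi(z)=\Phi_N(z)+\frac{\lambda\Phi_N(1)}{1-\lambda K_N}\,\mathsf K(z,1).$$

Therefore

$$\Psi(0)=-r_N+\frac{\lambda(1-r_N)\xi_{N-1}}{1-\lambda K_N}.$$

The equation $\Psi(0)=0$ has a root $\lambda\in(0,1/K_N)$ if and only if $r_N>0$. The root is then (2.10). □

**3.7. *Proof of Theorem 2.6.*** Here $B_j(t)=y-1-\log y$ with $y=f_j(1-t)$. Also $w=f^2$, so $D_0$ is the geometric mean of $f$ for $d\omega/(2\pi)$.

STEP 1 (The central cost). Take $f\equiv f_0$ and $h<1$, and put $y=f_0(1-h)$. By the Fejér–Riesz theorem, $f_0(1-p_{N,h})=|g|^2$. Here $g=\sum_{n=0}^Ng_nz^n$ is real, has no zero in the closed disc, and satisfies $g_0>0$ and $g(1)=\sqrt y$. Hence

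$$\frac{\mathscr E(p_{N,h})}{2\pi}=g_0^2-1-2\log g_0+\sum_{n\ge1}g_n^2\ge(g_0-1)^2+\sum_{n\ge1}g_n^2\ge\frac{(\sqrt y-1)^2}{N+1}.$$

The competitor $g=1+N^{-1}(\sqrt y-1)(z+\dots+z^N)$ has $\int\log|g|\,d\omega\ge0$. It gives the upper bound $(\sqrt y-1)^2/N$. By Lemma 3.4(i), $S(h)=2\pi(1-\sqrt y)^2$. This is the formula for $s$ in (2.8), and $s^*=\sqrt{2\pi}$.

STEP 2 (The cost of a jump). Take $m=1$. Let $H_N'$ be the squared norm of the monic orthogonal polynomial of degree $N$ for $f\,d\omega/(2\pi)$. Among polynomials of degree at most $N$ with given $g(0)$, the least value of $\int|g|^2f\,d\omega/(2\pi)$ is $|g(0)|^2H_N'$. It is attained at a polynomial without zeros in the disc. Factoring $1-p=|g|^2$ and optimizing over $g(0)$, we get

$$\min_{\mathscr T_N}\mathscr E=2\pi\log(H_N'/D_0).$$

Lemma 3.3 with $h=\tau_0$ and the Fatou argument of Lemma 3.4 show that $N\min_{\mathscr T_N}\mathscr E\to2E_1$.

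The weight $f$ has two pure jump singularities, with Fisher–Hartwig exponents $\pm(2\pi i)^{-1}\log(f_0/f_1)$. For this weight, Theorem 1.8 of Deift, Its and Krasovsky (2011) states that

$$\frac{H_N'}{D_0}=1+\frac{\log^2(f_0/f_1)}{2\pi^2N}+O(N^{-2}).$$

This proves (2.8). It follows that $A_N=\sqrt{2\pi}\,X_N$ and

$$\frac\Lambda{s^*}=\frac1\pi\sum_j|\log(f_{j-1}/f_j)|.$$

Theorem 2.3 and Corollary 2.4 now give every assertion except the formula for the mass.

STEP 3 (The mass). The Bernstein–Szegő measure $H_{N-1}|\Phi_{N-1}|^{-2}\,d\omega/(2\pi)$ has the same moments as $\mu$ up to order $N-1$. It defines an $N$-admissible pair $(p,0)$ with $p(0)=1$. By (3.14), its moment of order $N$ minus that of $\mu$ equals $-r_NH_{N-1}$.

By Szegő's theorem, $H_{N-1}$ tends to the geometric mean of $(1-\cos\omega)f$, which is $D_0/2$. The defect of this pair is thus $-\sqrt{2\pi}\,Nr_N(1+o(1))$. Proposition 3.2 gives

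$$Nr_N=X_N-1+o(1).\tag{3.15}$$

This agrees with the asymptotics of $\Phi_N(0)$ in the theorem of Deift, Its and Krasovsky, which provides an independent check of Proposition 3.2 for this prior.

Next, $1/K_N$ is the minimum of $\int|g|^2d\mu$ over polynomials of degree less than $N$ with $g(1)=1$. For $\mu=P$, we have $r_n=-1/(n+1)$, and (3.14) gives

$$K_N^P=\frac{N(N+1)(N+2)}6.$$

Fix $M$ so large that $f\cos^{2M}(\omega/2)\le f_0$ and $f_0\cos^{2M}(\omega/2)\le f$. Multiplying extremal polynomials by $((1+z)/2)^M$ gives $K^P_{N-M}\le f_0K_N\le K^P_{N+M}$. Hence $K_N\sim N^3/(6f_0)$.

By (3.14) and (3.15), $\xi_n/\xi_{n-1}=(1-r_n)/(1+r_n)=1+O(1/n)$. So $\xi_n/\xi_N=1+O(\varepsilon)$ for $N\le n\le(1+\varepsilon)N$. Sum over this range, use the asymptotics of $K_N$, and let $\varepsilon\to0$. This yields $\xi_N\sim N^2/(2f_0)$.

Substituting these two equivalents and (3.15) into (2.10) gives the second formula of (2.9). □

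## REFERENCES

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

BOAS, R. P. (1954). *Entire Functions*. Academic Press, New York.

BORWEIN, J. M. and LEWIS, A. S. (1991). Convergence of best entropy estimates. *SIAM J. Optim.* **1** 191–205.

BORWEIN, J. M. and LEWIS, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* **3** 248–267.

DEIFT, P., ITS, A. and KRASOVSKY, I. (2011). Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities. *Ann. of Math.* **174** 1243–1299. Theorem numbering as in arXiv:0905.0443.

GAMBOA, F. and GASSIAT, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* **25** 328–350.

LANG, S. W. and MCCLELLAN, J. H. (1982). Multidimensional MEM spectral estimation. *IEEE Trans. Acoust. Speech Signal Process.* **30** 880–887.

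LIVESEY, A. K. and SKILLING, J. (1985). Maximum entropy theory. *Acta Cryst. Sect. A* **41** 113–122.

PINSKY, M. A. (1994). Pointwise Fourier inversion and related eigenfunction expansions. *Comm. Pure Appl. Math.* **47** 653–681.

PINSKY, M. A., STANTON, N. K. and TRAPA, P. E. (1993). Fourier series of radial functions in several variables. *J. Funct. Anal.* **116** 111–132.

PINSKY, M. A. and TAYLOR, M. E. (1997). Pointwise Fourier inversion: a wave equation approach. *J. Fourier Anal. Appl.* **3** 647–703.

RINGH, A., KARLSSON, J. and LINDQUIST, A. (2016). Multidimensional rational covariance extension with applications to spectral estimation and image compression. *SIAM J. Control Optim.* **54** 1950–1982.

SIMON, B. (2005). *Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory*. Amer. Math. Soc., Providence, RI.

ZHU, B. and ZORZI, M. (2023). A well-posed multidimensional rational covariance and generalized cepstral extension problem. *SIAM J. Control Optim.* **61**. arXiv:2110.06425.
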